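# THE BEST CONVERGENCE RATIO OF METHODS WITH EXACT SEARCHES FOR SINGULARLY PERTURBED OPTIMAL CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

We consider deterministic methods which learn a strongly convex functional from gradients and exact minimizations of a given dimension, all other operations being free. We prove a lower bound for their convergence ratio and construct a method attaining it in order. The results are applied to singularly perturbed linear systems with uniformly bounded data and uniformly stable fast part. For a scalar control and an unrestricted number of fast states, the best ratio that can be guaranteed with exact line searches is $1-\Theta(\varepsilon^{1/3})$ for continuous coefficients. It is $1-\Theta(1/\ln(1/\varepsilon))$ for coefficients which are Hölder continuous with exponent $1/2$.

**1.** Dmitriev, Dontchev and Veliov [1] studied a regularized conditional gradient method with exact line search for linear systems with a small parameter $\varepsilon$ in the derivative. For a terminal cost depending on the fast states they obtained the ratio $1-c\varepsilon$. The condition number is at most of order $1/\varepsilon$, so Nesterov's acceleration [2] gives $1-c\sqrt\varepsilon$. Here we determine how much of this slowdown is unavoidable for deterministic methods which treat the cost as a black box. We allow exact searches of any dimension $s$, and show that such a search is worth, in order, the removal of the $s$ largest singular values of the map from the control to the terminal fast state. The answer therefore depends on the number of controls and on the regularity of the coefficients, neither of which enters the bound on the condition number.

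The model goes back to Nemirovsky and Yudin [3]. For gradient evaluations in dimension $d$ with condition number $\kappa$, Obozov and Gasnikov [4] proved that each digit of accuracy costs of order $\min\{d,\sqrt\kappa\}$ steps, even with randomization. This essentially contains the case $s=0$ of our Theorem 1. It does not cover the method of [1], since an exact line search is not a bounded number of evaluations. Our construction uses nested scales, as in [3, 4], and the smoothed maxima of Guzmán and Nemirovski [5]. The new point is to resist infinitely many exact searches in a fixed dimension without a logarithmic loss. Two devices for this are borrowed from discrepancy theory [6, 7].

As for upper bounds, a $d$-dimensional stiff block was treated in [8] at a cost proportional to $d\sqrt\kappa$, where $\kappa$ refers to the other variables. For saddle points the cost $d+\sqrt{d\kappa}$ was obtained in [9]. Theorem 2 gives $d+\sqrt\kappa$ for minimization, and the searches remove $s$ further directions even when the constraints couple all the variables. The method combines the accelerated level scheme [10] with Gaussian centres of gravity, which were used in [11]. Level schemes with slowly moving centres appear in [12, 13], where cube-root complexity on the $\ell_1$ ball is obtained up to logarithms.

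**2.** Let $U$ be a nonempty, closed, bounded and convex subset of a real Hilbert space $H$. Let $F$ be strongly convex and continuously differentiable on $H$. Consider the problem

$$F(u)\to\min,\quad u\in U,\tag{1}$$

with optimal value $\hat F$.

In an *$s$-search* one names a proper closed convex function $R$ on $H$ whose domain lies in an affine subspace of dimension at most $s$. The *answer* is the point $u=\operatorname{argmin}(F+R)$, together with $F(u)$ and $F'(u)$. Thus a $0$-search is an evaluation, and an exact line search is a $1$-search.

An *$s$-method* is any deterministic rule which chooses each search from the previous answers. We denote the answers by $u_0,u_1,\dots$, and the best of $u_0,\dots,u_k$ lying in $U$ by $\bar u_k$. Any other proposed point becomes an answer after one more evaluation. With exact computations, the method of [1] is a $1$-method.

We use two known inequalities.

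(S) For a centred Gaussian measure, the measure of a finite intersection of slabs $\{|\langle a_i,\cdot\rangle|\le t_i\}$ is at least the product of their measures [14].

(G) For a log-concave probability density in finite dimension, a half-space whose boundary contains the centre of gravity has measure between $1/e$ and $1-1/e$ [15].

Let $K:H\to\mathbb R^m$ be linear and bounded, with singular values $\sigma_1\ge\sigma_2\ge\dots$, where $\sigma_j=0$ for $j>m$.

**Theorem 1.** *Let $T\ge1$ be an integer with $\sigma_{s+4T}\ge30T$, and let $\gamma>0$. For every $s$-method starting with an evaluation at $u_0=0$ there is a convex function $g$ with $1$-Lipschitz gradient and $|g'(0)|\le5\gamma$ with the following properties. The functional*

$$F(u)=\tfrac12\|u\|^2+g(Ku)\tag{2}$$

*attains its minimum over $H$ at a point $\hat u=K^*\eta$ with $|\eta|\le\gamma$, and*

$$F(0)-F(\hat u)\le13\gamma^2,\qquad F(u_k)-F(\hat u)\ge11\gamma^2e^{-14k/T}\quad\text{for all }k\ge0.$$

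*This remains true if each answer also discloses the germ of $g$ at $Ku_k$.*

Proof. Put $d=s+4T$ and $\Lambda=900T^2$. Let $Pu\in\mathbb R^d$ be the coordinates of $u$ along the first $d$ right singular vectors of $K$. Then $P=SK$ with $\|S\|\le\Lambda^{-1/2}$. To a function $\Psi$ on $\mathbb R^d$ such that $\Psi-|\cdot|^2$ is convex we assign

$$\Phi(x)=\min_p\Big\{\Psi(p)+\frac\Lambda2|x-p|^2\Big\},\qquad g(z)=\Phi(Sz)-\tfrac12|Sz|^2.\tag{3}$$

The envelope $\Phi$ has $\Lambda$-Lipschitz gradient and modulus of strong convexity $2\Lambda/(2+\Lambda)\ge1$. Hence $g$ is convex with $1$-Lipschitz gradient. The answer to a search $R$ is the first component of the unique minimizer of

$$G(u,p)=\Psi(p)+\frac\Lambda2|Pu-p|^2+\tfrac12\|u-P^*Pu\|^2+R(u).\tag{4}$$

*Construction.* We build $\Psi$ while the method runs. The index $k=qT+i$, $0\le i<T$, is said to belong to phase $q$. In each phase we shall choose $T$ orthonormal vectors $v_k$, whose sum is denoted by $w_q$. Put

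$$\gamma_q=10^{-3q}\gamma,\quad a_0=0,\quad b_0=0,\quad a_{q+1}=a_q-\gamma_qT^{-1/2}w_q,\quad b_{q+1}=b_q-12\gamma_q^2,$$

and introduce the pieces

$$W_q(p)=b_q+|p-a_q|^2+12\gamma_q|p-a_q|-26\gamma_q^2,$$

$$h_k(p)=b_q+|p-a_q|^2+l_k(p)-i\gamma_q^2/T,\qquad l_k(p)=15\sqrt T\gamma_q\langle v_k,p-a_q\rangle .$$

The $k$-th search $R$ is answered according to $\Psi_k=\max\{W_0,\dots,W_q,h_0,\dots,h_k\}$. Let $G_k$ be the corresponding function (4), and $(u_k,p_k)$ its minimizer.

To choose $v_k$, first replace $l_k$ by zero. Denote the resulting function (4) by $\tilde G$ and its minimizer by $(\tilde u,\tilde p)$. We require $v_k$ to be orthogonal to

(a) the set $P(\operatorname{dom}R-\tilde u)$ and the vector $\tilde p-a_q$;

(b) the vectors $v_l$ and $p_l-a_q$ for $qT\le l<k$;

(c) every $v_l$ of a phase $q-j$, $j\ge1$, such that $|\langle v_l,v_{qT}+\dots+v_{k-1}\rangle|\ge2^j$.

By Bessel's inequality, (c) involves at most $T4^{-j}$ vectors for each $j$. There are thus at most $s+3T$ linear conditions, and a $T$-dimensional subspace satisfies them. In this subspace we take a unit vector $v_k$ such that

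$$|\langle v_k,p_l-a_q\rangle|\le3\cdot2^jT^{-1/2}|p_l-a_q|\quad\text{for all }l\text{ in phase }q-j,\ j\ge1.\tag{5}$$

Such a vector exists. Indeed, let $\xi$ be a standard Gaussian vector in the subspace. By Chebyshev's inequality and (S), the inequalities $|\langle\xi,p_l-a_q\rangle|\le2^j|p_l-a_q|$ hold simultaneously with probability at least $\prod_j(1-4^{-j})^T\ge(2/3)^T$. The probability of $|\xi|\le\sqrt T/3$ is at most

$$e^{4T/9}\,\mathbb E e^{-4|\xi|^2}=(e^{4/9}/3)^T<(2/3)^T.$$

So $\xi/|\xi|$ satisfies (5) with positive probability.

Once a scalar product in (c) reaches its threshold, it stays constant for the rest of the phase. Therefore

$$|\langle v_l,w_q\rangle|\le2^j+1\quad\text{for }l\text{ in phase }q-j,\ j\ge1.\tag{6}$$

*The new piece is almost inactive in the search.* Put $\delta=(p_k-Pu_k)-(\tilde p-P\tilde u)$. The function $\tilde G$ is the sum of $\frac\Lambda2|Pu-p|^2$ and a convex function, hence

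$$\tilde G(u_k,p_k)\ge\tilde G(\tilde u,\tilde p)+\frac\Lambda2|\delta|^2.$$

Moreover, $|G_k-\tilde G|\le|l_k(p)|$ on their common domain and $l_k(\tilde p)=0$. Thus $G_k(u_k,p_k)\le\tilde G(\tilde u,\tilde p)$. By (a), $\langle v_k,p_k-a_q\rangle=\langle v_k,\delta\rangle$. Consequently $\frac\Lambda2|\delta|^2\le|l_k(p_k)|\le15\sqrt T\gamma_q|\delta|$, which gives

$$|l_k(p_k)|\le\gamma_q^2/(2T).\tag{7}$$

*Later pieces do not change the answer.* By (b) and (7), each later piece of phase $q$ is at most $h_k(p_k)-\gamma_q^2/(2T)$ at $p_k$. Put $\rho=|p_k-a_q|/\gamma_q$. Using $h_k$ and $W_q$ we get

$$(\Psi_k(p_k)-b_q)/\gamma_q^2\ge\rho^2+\max\{-1,\,12\rho-26\}\ge\rho^2+3\rho-8.\tag{8}$$

Let $h$ be either kind of piece of a phase $q+j$, $j\ge1$. Since $|a_{q+j}-a_q|\le1.01\gamma_q$, inequality (5) yields

$$(h(p_k)-b_q)/\gamma_q^2\le-12+(\rho+1.01)^2+45\cdot2^j10^{-3j}(\rho+1.01)\le\rho^2+3\rho-10.$$

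So all later pieces lie below $\Psi_k$ at $p_k$ by a common positive margin. After subtraction of $|p|^2$, all pieces are convex and have a common Lipschitz constant. Hence $\Psi=\sup_k\Psi_k$ is finite and coincides with $\Psi_k$ near $p_k$.

We have $\Psi\ge\Psi_k$, and the minimizer in (3) depends continuously on $x$. The envelopes of $\Psi$ and $\Psi_k$ therefore coincide near $Pu_k$. It follows that all the answers, including the germs, are correct for the single function $g$ generated by $\Psi$.

*The minimum.* Let $a=\lim a_q$ and $b=\lim b_q$. Then $12\gamma_q^2\le b_q-b\le12.1\gamma_q^2$. By (6), for $k$ in phase $q$,

$$\sqrt T\langle v_k,a-a_q\rangle\le\gamma_q\Big(-1+\sum_{j\ge1}10^{-3j}(2^j+1)\Big)\le-0.99\gamma_q.$$

Thus $h_k(a)\le b_q-13\gamma_q^2\le b$. Also $W_q(a)\le b_q-12.8\gamma_q^2\le b$. On the other hand, $\Psi(p)\ge\lim W_q(p)=b+|p-a|^2$. Hence the minimum of $F$ equals $b$ and is attained at $P^*a=K^*S^*a$, where $|S^*a|\le\gamma$.

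By (8), $F(u_k)\ge b_q-\gamma_q^2\ge b+11\gamma_q^2$, and $\gamma_q^2\ge\gamma^2e^{-14k/T}$. Finally,

$$F(0)=\Phi(0)\le\Psi_0(0)=0\le b+12.1\gamma^2.$$

This also gives $|\Phi'(0)|^2\le2\Lambda\cdot12.1\gamma^2$, whence $|g'(0)|\le5\gamma$. ∎

For the upper bound, let $n\ge2$ be an integer. Let $E_1,E_2$ be orthogonal subspaces of $H$ with $\dim E_1\le s$ and $\dim E_2\le n$. Denote the orthogonal projections on them by $P_1,P_2$, and put $Q=I-P_1-P_2$. Suppose that $0<L\le n^2\mu$ and that, for all $u\in H$,

$$F(u+v)-F(u)-\langle F'(u),v\rangle\ \begin{cases}\ge\frac\mu2\|v\|^2&\text{for }v\in H,\\[2pt] \le\frac L2\|v\|^2&\text{for }v\in QH.\end{cases}\tag{9}$$

Suppose also that $V=\sup\{\langle F'(u),u-w\rangle:u,w\in U\}$ is finite.

**Theorem 2.** *There is an $s$-method, depending only on $U,E_1,E_2,\mu,L,n$, such that for every such $F$*

$$F(\bar u_k)-\hat F\le2Ve^{-ck/n},\qquad k\ge0,$$

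*where $c>0$ is an absolute constant.*

Proof. We start with an evaluation at a point of $U$. At any moment, let $\bar u$ be the best answer in $U$ and $\bar F=F(\bar u)$. Put

$$\ell(u)=\max_i\Big\{F(u_i)+\langle F'(u_i),u-u_i\rangle+\frac\mu2\|u-u_i\|^2\Big\},$$

$$\Delta=\bar F-\min_U\ell,\qquad S=\{u\in U:\ell(u)\le\bar F\}.$$

Let $d\le n$ be the dimension of $P_2U$. Let $\omega$ be the ratio of the $d$-dimensional volumes of $P_2S$ and $P_2U$, with $\omega=1$ if $d=0$. Neither $\Delta$ nor $\omega$ increases. If $\Delta=0$ the problem is solved, so assume $\Delta>0$. Then $S$ contains a homothetic copy of $U$, and $\omega>0$. By convexity, $S\supset\hat u+V^{-1}(\bar F-\hat F)(U-\hat u)$, where $\hat u$ solves (1). Hence

$$\bar F-\hat F\le\Delta\le V,\qquad\big((\bar F-\hat F)/V\big)^d\le\omega.\tag{10}$$

It suffices to describe a stage of $O(n)$ searches which multiplies either $\Delta$ by at most $3/4$ or $\omega$ by at most $e^{-n}$. After $2j$ stages, (10) then gives $\bar F-\hat F\le V(3/4)^j$.

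Mark the values at the beginning of a stage by the index $0$, and let $a$ minimize $\ell_0$ on $U$. Then $\|u-a\|^2\le2\Delta_0/\mu$ on $S_0$. Put

$$\lambda=\bar F_0-\Delta_0/2,\qquad\theta=1/n,\qquad\rho^2=n\Delta_0/(40L).$$

The stage ends as soon as $\Delta\le3\Delta_0/4$, or after $1100n$ cuts as defined below. As long as $\Delta>3\Delta_0/4$,

$$\bar F>\bar F_0-\Delta_0/4,\qquad\min_U\ell<\bar F_0-3\Delta_0/4.\tag{11}$$

Let $\pi$ be the product of the uniform distribution on $P_2S_0$ and the Gaussian distribution on $QH$ with mean $Qa$ and covariance $(\rho/3)^2I$. Let $\Omega\subset E_2+QH$ be the intersection of the cuts made so far in the stage. Let $z$ be the centre of gravity of $\pi$ restricted to $\Omega$. Only finitely many linear functionals define $\Omega$, so the Gaussian factor may be taken on any sufficiently large finite-dimensional subspace. The choice affects neither $\pi(\Omega)$ nor $z$.

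*One step.* Put

$$Z=z+E_1+\{v\in QH:\|v\|\le\rho\},\qquad D=U\cap Z.$$

If $D$ is empty, put $Y=U$. Otherwise define $y(w)=(1-\theta)\bar u+\theta(z+P_1w)$ and solve

$$F(y(w))+\theta\langle F'(\bar u),Q(w-z)\rangle\to\min,\quad w\in D.\tag{12}$$

This is one $s$-search, in which $R(y)$ is the minimum of the second term over all $w\in D$ with $y(w)=y$. Let $w$ be the solution of least norm and $y=y(w)$. Evaluate $F$ at

$$u^+=(1-\theta)\bar u+\theta w=y+\theta Q(w-z)\in U,$$

and put

$$l(u)=F(y)+\langle F'(y),u-y\rangle,\qquad Y=\{u\in U:l(u)\le\lambda\}.$$

Let $\delta=\|Q(F'(y)-F'(\bar u))\|$. The optimality condition for (12) reads

$$\langle P_1F'(y)+QF'(\bar u),w'-w\rangle\ge0\quad\text{for all }w'\in D.$$

Since $P_2(w'-w)=0$ and $\|Q(w'-w)\|\le2\rho$, it gives $l(w)\le\min_Dl+2\rho\delta$. A gradient step from $\bar u$ along $QH$ for the nonnegative function $F-l$ shows, by (9), that $l(\bar u)\le F(\bar u)-\delta^2/(2L)$. Therefore

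$$\begin{aligned}F(u^+)&\le l(u^+)+\tfrac12L\theta^2\rho^2\\&\le(1-\theta)F(\bar u)+\theta\min_Dl+2\theta\rho\delta-\frac{\delta^2}{4L}+\tfrac12L\theta^2\rho^2\\&\le(1-\theta)F(\bar u)+\theta\min_Dl+\theta\Delta_0/8.\end{aligned}\tag{13}$$

Whether or not $D$ is empty, one of three cases occurs.

If $Y$ meets $Z$, then $\min_Dl\le\lambda$. By (11) and (13), $\bar F$ decreases by at least $\Delta_0/(8n)$. This happens at most $2n$ times in a stage.

If $Y$ is empty, then $\min_U\ell\ge\lambda$ and the stage ends.

Otherwise we strictly separate the weakly compact convex set $Y$ from $Z$. This gives $\xi\perp E_1$ with

$$\langle\xi,u-z\rangle>\rho\|Q\xi\|\quad\text{for all }u\in Y.\tag{14}$$

We then *cut* $\Omega$ by the half-space $\{\langle\xi,\cdot-z\rangle\ge0\}$. By (14), the functional $\xi$ is not constant on the support of $\pi$. By (G), the cut multiplies $\pi(\Omega)$ by a factor between $1/e$ and $1-1/e$.

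*End of the stage.* A stage thus uses $O(n)$ searches. Suppose that (11) still holds after $1100n$ cuts. Let $a'$ minimize the current $\ell$ on $U$, and put $S'=a'+(S-a')/3\subset S_0$. By (11), $\ell\le\lambda$ on $S'$. So $S'$ lies in all the sets $Y$ of the stage.

For $u\in S'$, (14) shows that the section of $\Omega$ over $P_2u$ contains $Qu+A$. Here $A$ is the intersection of the slabs $|\langle Q\xi,\cdot\rangle|\le\rho\|Q\xi\|$ over all cuts. By (S) and Chebyshev's inequality, the centred Gaussian measure of $A$ is at least $(8/9)^{1100n}$. Since $A$ is symmetric, Jensen's inequality shows that the shift by $Q(u-a)$ multiplies this measure by at least

$$\exp\big(-9\|u-a\|^2/(2\rho^2)\big)\ge e^{-360n}.$$

Integrating over $P_2S'$ we obtain

$$3^{-d}(\omega/\omega_0)\,e^{-360n}(8/9)^{1100n}\le\pi(\Omega)\le(1-1/e)^{1100n}.$$

As $\frac98(1-1/e)<e^{-1/3}$, this implies $\omega\le e^{-n}\omega_0$. ∎

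Remark. The two theorems match for each fixed $K$. Put

$$n_s=\min\{1+j+\sigma_{s+j+1}:j=0,1,\dots\}.$$

For the functionals (2), let $E_1$ be spanned by the first $s$ right singular vectors and $E_2$ by the next $j$, where $j$ attains the minimum. Then Theorem 2 applies with $n=O(n_s)$. Conversely, if $n_s\ge34$, then $T=\lfloor n_s/34\rfloor$ satisfies $\sigma_{s+4T}\ge n_s-4T\ge30T$. If, in addition, $U$ contains a neighbourhood of zero in the range of $K^*$, Theorem 1 applies to (1) for small $\gamma$. Under these two conditions the best ratio is $1-\Theta(1/n_s)$.

**3.** We turn to the system

$$\dot y=A_1(t)y+A_2(t)z+B_1(t)u,\qquad y(0)=y^0,\tag{15a}$$

$$\varepsilon\dot z=\varepsilon A_3(t)y+A_4(t)z+B_2(t)u,\qquad z(0)=z^0,\tag{15b}$$

where $t\in[0,1]$, $0<\varepsilon\le1$, $z\in\mathbb R^m$ and $u\in\mathbb R^r$. The dimension of $y$ is arbitrary. Let $Z_\varepsilon$ be the fundamental matrix of $\varepsilon\dot z=A_4(t)z$.

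Fix $M\ge3$ and $\alpha,\beta\in[0,1]$. We call the system *admissible* if all its matrices are continuous with operator norms at most $M$ and, for $t'\le t$ and $\tau\ge0$,

$$\|Z_\varepsilon(t,t')\|\le Me^{-(t-t')/(M\varepsilon)},\qquad\|e^{A_4(1)\tau}\|\le Me^{-\tau/M},$$

$$\|A_4(t)-A_4(t')\|\le M(t-t')^\alpha,\qquad\|B_2(t)-B_2(t')\|\le M(t-t')^\beta.$$

Each system considered in [1] is admissible with $\alpha=\beta=0$, for some $M$ and all small $\varepsilon$. From now on $c$ and $C$ denote positive constants depending only on $M$.

We need the singular values of the operator

$$Ku=\frac1\varepsilon\int_0^1Z_\varepsilon(1,t)B_2(t)u(t)\,dt$$

on $H=L_2([0,1];\mathbb R^r)$. Put $\Gamma(x)=0$ for $x\ge m$, and for $0\le x<m$ put

$$\Gamma(x)=\varepsilon^{-1/2}\Big[e^{-x/r}+\varepsilon^\alpha(1+x/r)^{-3/2-\alpha}+\varepsilon^\beta(1+x/r)^{-1/2-\beta}\Big].$$

**Lemma 1.** (i) *For every admissible system and every integer $d\ge0$ one has $\sigma_{d+1}\le C\Gamma(cd)$, with $c\le1$.*

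(ii) *For every $d\ge1$ there is an admissible system with $A_1,A_2,A_3,B_1$ equal to zero, $\|B_2\|\le1$, $\|Z_\varepsilon\|\le1$ and $\sigma_d\ge c\Gamma(3d)-1$. If $\alpha,\beta\ge1/2$, its coefficients may be taken constant.*

Proof. (i) We use the classical technique of piecewise polynomial approximation of the kernel [16]. In the time $\tau=(1-t)/\varepsilon$, write $A(\tau),B(\tau),X(\tau)$ for $A_4(t),B_2(t),Z_\varepsilon(1,t)$. Up to an isometry, $\sqrt\varepsilon K$ is the integral operator on $[0,1/\varepsilon]$ with kernel $XB=k_0+k_1+k_2$, where

$$k_0=e^{A(0)\tau}B(0),\qquad k_1=(X-e^{A(0)\tau})B(0),\qquad k_2=X(B-B(0)).$$

An operator with kernel $k$ has norm at most $(\int\|k\|^2)^{1/2}$. Its Hilbert–Schmidt norm is at most $\sqrt r$ times this quantity. In particular $\|K\|\le C\varepsilon^{-1/2}$.

Fix an integer $j\ge1$. Replace $k_0$ by its Taylor polynomial of degree $j-1$ for $\tau\le j/(e^2M)$, and by zero afterwards. The Taylor remainder is at most $M^2(M\tau)^j/j!\le M^2e^{-j}$. This gives an approximation of rank at most $rj$ with error at most $Ce^{-cj}$ in norm.

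The matrix $Y=X-e^{A(0)\tau}$ satisfies

$$Y'=YA(0)+X(A-A(0)),\qquad Y(0)=0.$$

By the Cauchy formula, $\|Y\|+\|Y'\|\le C\varepsilon^\alpha e^{-c\tau}$. The same equation shows that the $\alpha$-Hölder constant of $Y'$ on $[i,i+1]$ is at most $C\varepsilon^\alpha e^{-ci}$. On this interval the norm and the $\beta$-Hölder constant of $k_2$ are at most $C\varepsilon^\beta e^{-ci}$.

Divide $[i,i+1]$ into $j_i=\lfloor je^{-ci/4}\rfloor$ equal cells. On each cell replace $k_1$ by its linear Taylor polynomial and $k_2$ by its value at the left end. If $j_i=0$, replace both by zero. Since $1+j_i\ge je^{-ci/4}$, the error on $[i,i+1]$ is at most $Ce^{-ci/2}\eta_j$, where

$$\eta_j=\varepsilon^\alpha j^{-1-\alpha}+\varepsilon^\beta j^{-\beta}.$$

This approximation has rank at most $Crj$. The remainder has Hilbert–Schmidt norm at most $C\sqrt r\,\eta_j$, so its $(rj+1)$-th singular value is at most $C\eta_j/\sqrt j$. Altogether, for a suitable $C_1$,

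$$\sigma_{d+1}\le C\varepsilon^{-1/2}\big(e^{-cj}+\eta_j/\sqrt j\big)\quad\text{whenever }d\ge C_1rj.$$

Take $j=\lfloor d/(C_1r)\rfloor$. If this is zero, use the bound on $\|K\|$. Since $\sigma_{d+1}=0$ for $d\ge m$, (i) follows.

(ii) We may assume $3d<m$. Let $j=\lceil d/r\rceil$. We give three systems with scalar control and at most $j+1$ states.

The first has $A_4=-2I+J$, where $J$ is the lower shift on $\mathbb R^j$, and $B_2$ is the first coordinate vector. The components of its kernel are $e^{-2\tau}\tau^i/i!$, $0\le i<j$. Their Gram matrix on $[0,\infty)$ is

$$\Big(\binom{i+l}{i}4^{-i-l-1}\Big)_{i,l}=\tfrac14D\Pi\Pi^TD,\qquad D=\operatorname{diag}(4^{-i}),\quad\Pi=\Big(\binom il\Big)_{i,l}.$$

The entries of $\Pi^{-1}$ are $\pm\binom il$, so $\|\Pi^{-1}\|\le2^j$. The part $\tau>1/\varepsilon$ of the operator has norm at most $e^{-1/\varepsilon}$. Hence

$$\sigma_j\ge\varepsilon^{-1/2}(8^{-j}-e^{-1/\varepsilon})\ge\varepsilon^{-1/2}8^{-j}-1/2.$$

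For the other two systems let $\chi(\tau)=\tau^2(1-\tau)^2$ on $[0,1]$ and $\chi=0$ elsewhere. Put $b(\tau)=(\chi(\tau-i))_{0\le i<j}$ and $h=\varepsilon/j$. The components of $b$ have disjoint supports up to endpoints. Both $b$ and $b'$ are bounded by $1$ and are $2$-Lipschitz. Consider

$$\varepsilon\dot z_0=-2z_0+u,\qquad\varepsilon\dot z=-2z+h^\alpha b'\Big(\frac{1-t}h\Big)z_0,$$

and

$$\varepsilon\dot z=-2z+h^\beta b\Big(\frac{1-t}h\Big)u.$$

Their kernels for $z$ are $e^{-2\tau}h^\alpha j^{-1}b(j\tau)$ and $e^{-2\tau}h^\beta b(j\tau)$. These have orthogonal components, so, respectively,

$$\sigma_j\ge c\varepsilon^{\alpha-1/2}j^{-3/2-\alpha},\qquad\sigma_j\ge c\varepsilon^{\beta-1/2}j^{-1/2-\beta}.$$

In all three systems $\|A_4+2I\|\le1$, $\|B_2\|\le1$, and the Hölder constants are at most $2$. Choose the one corresponding to the largest term of $\Gamma(3d)$. Take $\min\{r,d\}$ copies of it with separate controls. They use at most $3d$ states and supply at least $d$ singular values of the required size. Let the remaining states satisfy $\varepsilon\dot z=-2z$, and let the remaining controls have no effect.

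If $\alpha,\beta\ge1/2$, the last two terms contribute at most $2$ to $\Gamma$, and the first system suffices. ∎

Define

$$N(s)=\inf_{x\ge0}\{1+x+\Gamma(s+x)\}.$$

Since $\Gamma$ is nonincreasing, $N(0)-s\le N(s)\le N(0)$.

**Lemma 2.** *Up to absolute constant factors, $N(0)$ equals $\min\{m,\varepsilon^{-1/2},r\nu\}$, where*

$$\nu=\max\Big\{\ln\Big(2+\frac1{r\sqrt\varepsilon}\Big),\ \Big(\frac{\varepsilon^{\alpha-1/2}}r\Big)^{\frac2{5+2\alpha}},\ \Big(\frac{\varepsilon^{\beta-1/2}}r\Big)^{\frac2{3+2\beta}}\Big\}.$$

Proof. For the upper estimate take $x=m$, $x=0$ and $x=r\nu$, noting that $\Gamma(r\nu)\le r+2r\nu$ and $\nu\ge\ln2$.

For the lower estimate it is enough to consider $x<m$ with $x\le r\nu/2$. If $x\le r$, then $\Gamma(x)\ge\varepsilon^{-1/2}/e$. Otherwise $\nu\ge2$ and $1+x/r\le\nu$. If $\nu$ equals one of the two powers, the corresponding term of $\Gamma(x)$ is at least $r\nu$. If $\nu$ equals the logarithm, the first term is at least $r(e^\nu-2)e^{-\nu/2}\ge r\nu/4$. ∎

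**4.** Consider the problem

$$F(u)=g(x(1))+\int_0^1f(x(t),u(t),t)\,dt\to\min,\qquad u(t)\in U_0\ \text{ a.e.},\tag{16}$$

where $x=(y,z)$ solves an admissible system (15). We call the problem *admissible* if the following conditions hold. The set $U_0$ is nonempty, closed and convex. It lies in the ball of radius $M$ about zero, and $|x(0)|\le M$. The functions $g$ and $f(\cdot,\cdot,t)-|u|^2/(2M)$ are convex. The gradients of $g$ and $f(\cdot,\cdot,t)$ are $M$-Lipschitz and have norm at most $M$ at the origin. Finally, $f$ and its gradient are continuous.

A method is given $M$, the system and $U_0$, and learns about $F$ through searches.

**Theorem 3.** *There are constants $c\in(0,1]$ and $C$, depending only on $M$, such that for all $\varepsilon,m,r,\alpha,\beta$ and every integer $s\ge0$ the following holds.*

(a) *There is an $s$-method which, on every admissible problem, satisfies*

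$$F(\bar u_k)-\hat F\le C\exp\big(-ck/N(cs)\big),\qquad k\ge0.$$

(b) *Let $N(3s)\ge C$. Let $f=|u|^2/2$, $x(0)=0$, and let $U_0$ be the unit ball. There is an admissible system such that, for every $s$-method starting with an evaluation at $u_0=0$, some terminal cost $g=g(z)$ gives an admissible problem with $F(u_0)-\hat F\ge\varepsilon^2$ and*

$$F(u_k)-\hat F\ge\tfrac12\exp\big(-Ck/N(3s)\big)\,(F(u_0)-\hat F),\qquad k\ge0.$$

Proof. (a) Let $(y,z)$ be the response to $v\in H$ with zero initial state. Then

$$z(t)=\int_0^tZ_\varepsilon(t,t')\big(A_3y+\varepsilon^{-1}B_2v\big)(t')\,dt'.$$

Young's inequality gives $\|z\|_{L_2[0,t]}\le C(\|y\|_{L_2[0,t]}+\|v\|)$. By (15a) and Gronwall's lemma,

$$\|y\|_\infty+\|z\|_{L_2}+|z(1)-Kv|\le C\|v\|.$$

Hence the left-hand side of (9) lies between $\|v\|^2/(2M)$ and $C(\|v\|^2+|Kv|^2)$. The same argument in the uniform norm, with the initial state included, gives $\|x\|_\infty\le C$ for controls with values in $U_0$. Therefore $V\le C$.

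Choose $E_1,E_2$ as in the Remark. Theorem 2 applies with $n\le Cn_s$. By Lemma 1(i),

$$n_s\le\min_j\{1+j+C\Gamma(cs+cj)\}.$$

Taking $j=\lceil x/c\rceil$ for arbitrary $x\ge0$, we get $n\le CN(cs)$.

(b) Let $c_1\le1$ be the constant of Lemma 1(ii). Put $N=N(3s)$, $T=\lfloor c_1N/100\rfloor$ and $d=s+4T$. If $C$ is large, then $T\ge1$, and so $T\ge c_1N/200$. By definition, $N\le1+12T+\Gamma(3d)$, whence $\Gamma(3d)\ge N/2$. The system of Lemma 1(ii) thus satisfies

$$\sigma_d\ge c_1N/2-1\ge30T.$$

For this system the functional has the form (2). Apply Theorem 1 with $\gamma=\varepsilon/2$. Then $|g'(0)|\le M$, and the unconstrained minimizer satisfies

$$|\hat u(t)|=\varepsilon^{-1}|B_2(t)^TZ_\varepsilon(1,t)^T\eta|\le1/2.$$

So $\hat u$ solves (16), and the estimates of Theorem 1 give the claim. ∎

Combining Theorem 3 with Lemma 2 and the inequality $N(3s)\ge N(0)-3s$, we obtain

**Corollary.** *Suppose that $N(0)\ge\max\{2C,6s\}$. Then the best geometric ratio which $s$-methods can guarantee on all admissible problems is $1-\Theta(1/N(0))$, with constants depending only on $M$. This order is attained with $s=0$. For a scalar control,*

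$$N(0)\asymp\min\Big\{m,\ \ln\frac2\varepsilon+\varepsilon^{-\frac{1-2\alpha}{5+2\alpha}}+\varepsilon^{-\frac{1-2\beta}{3+2\beta}}\Big\}.$$

*For $r$ controls and $\alpha=\beta=0$,*

$$N(0)\asymp\min\{m,\ \varepsilon^{-1/2},\ (r/\varepsilon)^{1/3}\}.$$

**5.** For a scalar control, small $\varepsilon$ and sufficiently many fast states, the asymptotic number of gradient evaluations and exact line searches needed per digit of accuracy has the following worst-case order.

| Fast coefficients | Searches per digit |
|---|---|
| $A_4$ and $B_2$ continuous | $\varepsilon^{-1/3}$ |
| $A_4$ continuous, $B_2$ Lipschitz | $\varepsilon^{-1/5}$ |
| Both $1/2$-Hölder, or both constant | $\ln(1/\varepsilon)$ |

These orders should be compared with $\varepsilon^{-1}$ in [1] and $\varepsilon^{-1/2}$ for acceleration. The latter is optimal only when both $m$ and $r$ are at least of order $\varepsilon^{-1/2}$. By Theorem 3, a ratio uniform in $\varepsilon$ and $m$ requires searches of dimension of order $1/\varepsilon$ in the first case and $\ln(1/\varepsilon)$ in the last, and such searches suffice. For fixed $m$, the ratio $1-c/m$ is attainable for all $\varepsilon$.

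The method of Theorem 2 computes centres of gravity and is not proposed as a practical algorithm. Its role is to show that the lower bound has the right order. Randomized methods and inexact computations are not covered by these results.
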